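# One-shot Low-rank Matrix Completion in a Federated Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-$r$ matrix with $d$ columns, whose $n$ rows are spread over $N$ clients, can be factorised exactly after one secure aggregation of $dr$ numbers. We ask whether this survives when entries are missing in an arbitrary pattern. For generic matrices it does. Each client sends $\tilde O(r^2d)$ linear combinations of its observed values, together with a header of $\tilde O(r^3d^2)$ bits that does not depend on those values. The sum of the messages determines a global factor that fits every observation, and hence recovers the matrix whenever the pooled data would. The number $r^2d$ is optimal up to logarithms among piecewise analytic messages. Without genericity, two clients may need $\Omega((d/5r)^r)$ bits, with any number of rounds, even to approximate the row space of a uniquely completable matrix with bounded entries. For fixed $r$, a single round matches this bound up to a factor $\log d$.

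## 1 Notation

We write $[k]=\{1,\dots,k\}$ and $\mathbf 1_h$ for the $h$-th standard basis vector. Throughout, $1\le r<d$. For $W\in\mathbb R^{d\times r}$, $x\in\mathbb R^d$ and $T\subset[d]$, the restrictions to the indices in $T$ are $W_T$ and $x_T$. The matrix $W$ is *in general position* if all its $r\times r$ minors are non-zero. The orthogonal projector on its column space is $\Pi_W$, and $\|\cdot\|_2$ is the operator norm. The notation $\tilde O$ hides powers of $\log(nd/\delta)$, where $\delta\in(0,1/2)$ is the failure probability.

## 2 Introduction

Let $X=UV^\top$, with $U\in\mathbb R^{n\times r}$ and $V\in\mathbb R^{d\times r}$, and let client $i\in[N]$ hold a block $X^i$ of its rows. Philippenko, Scaman and Massoulié (2025) compute a global factor by securely aggregating $\sum_i (X^i)^\top\Phi^i$, where the $\Phi^i$ are Gaussian. Each client then fits its local factor alone. In the noiseless case, this single exchange gives zero error.

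Their argument needs the aggregate to lie in the row space of $X$, which fails once entries are missing. They leave the extension to matrix completion open. We ask whether the one-shot property itself can be kept:

> *When entries are missing, can one short aggregated message replace the pooled observations?*

Row $x_j$ is now observed only on a set $\Omega_j\subset[d]$. The *pattern* $\Omega=(\Omega_j)_{j\in[n]}$ is arbitrary, and a client knows only the indices, patterns and observed values of its own rows. The goal is a global factor $W\in\mathbb R^{d\times r}$ such that

$$\sum_{j=1}^n\ \min_{u\in\mathbb R^r}\big\|(x_j)_{\Omega_j}-W_{\Omega_j}u\big\|^2=0. \tag{Dist. MC}$$

We then say that $W$ *fits* the observations. Given such a $W$, the clients complete their rows by local least squares. If $X$ is the only completion of rank at most $r$, they obtain $X$.

In a *one-shot* protocol, $n,d,r$ and a random seed are public. Each client submits one vector, the server sees only the sum (Bonawitz et al. 2017), and it broadcasts $W$.

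**Remark 1.** Subsampling the rows does not solve the problem. Almost all rows may be redundant while a single one is indispensable, and its owner cannot tell which case applies.

Section 3 reviews related work. Section 4 presents the algorithm and the lower bounds, and Section 5 concludes. The theorems are proved in the supplementary material.

**Contributions.**

- For every pattern, at most $(r+1)(d-r)$ pieces of rows, with $r+1$ entries each, imply all the other constraints on a global factor in general position, when $X$ is generic. They can be chosen from the pattern alone (Theorem 1).
- One aggregation is enough to collect such pieces. This gives a one-shot protocol for every pattern and any number of clients, with $\tilde O(r^2d)$ value-dependent numbers per message (Theorem 2).
- Piecewise analytic messages need $\Omega(r^2(d-r))$ such numbers. Missing entries therefore cost a factor of order $r$ in this count (Theorem 3).
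- For worst-case matrices, the communication grows like $d^r$ at fixed rank $r\ge2$, and interaction does not lower the exponent (Theorems 4 and 5).

## 3 Related Works

**Distributed completion.** Abbasi and Vaswani (2024) analyse an iterative federated method under incoherence and random sampling, with a number of rounds that grows with the accuracy. Mackey, Talwalkar and Jordan (2015) combine local completions in one step, which requires the blocks to be completable separately. Second-moment methods (Cao, Liang and Valiant 2023; Zhang et al. 2026) use statistics that can be summed, and give approximate recovery from random patterns. We know of no earlier exact one-shot guarantee for arbitrary patterns, nor of a communication lower bound exponential in the rank.

**Generic completability.** Singer and Cucuringu (2010) and Király, Theran and Tomioka (2015) study completion through rigidity and algebraic matroids; see Garamvölgyi et al. (2025) for recent progress. Pimentel-Alarcón, Boston and Nowak (2016) show that $(r+1)(d-r)$ rows with $r+1$ entries give uniqueness under a sufficient combinatorial condition. Theorem 1 has the same count and needs no condition on the pattern.

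For bar frameworks, the principle that local redundancy one dimension higher yields global redundancy comes from Jordán (2017), Garamvölgyi and Jordán (2023) and Garamvölgyi (2023). Theorem 1 is an effective counterpart for completion, in which only one factor is lifted. Its proof uses the stress argument of Connelly (2005).

**Sketching and communication.** For $r=1$, the task amounts to finding a spanning forest, which Ahn, Guha and McGregor (2012) do with a linear sketch. Our sketch finds a spanning subset of an arbitrary family of vectors. It borrows the matrix pencil method (Hua and Sarkar 1990) and the area identity of coding theory (Ashikhmin, Kramer and ten Brink 2004).

Theorem 3 is a rank argument in the style of Abelson (1980). Kane et al. (2019) turn large irredundant families of constraints into disjointness instances, and Theorem 4 builds such a family inside matrix completion. Theorem 5 keeps a basis of polynomial constraints, as Jansen and Pieterse (2019) do, in the Plücker coordinates used for completion by Tsakiris (2020).

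## 4 Algorithm and Theoretical Analysis

### 4.1 Reducing a Pattern to a Core

For a row with $|\Omega_j|>r$, let the *base* $P_j$ consist of the $r$ smallest elements of $\Omega_j$. A *fragment* is a pair $e=(j,T)$ with $T=P_j\cup\{a\}$ and $a\in\Omega_j\setminus P_j$. Its *tip* is the entry $(j,a)$, and its values are $x_e=(x_j)_T\in\mathbb R^{r+1}$. There are at most $nd$ fragments.

A matrix $W$ in general position fits every row that has at most $r$ observations. It fits the remaining rows if and only if

$$\det[\,W_T,\ x_e\,]=0 \tag{1}$$

for every fragment $e=(j,T)$.

Define the cofactor vector $y_T(W)\in\mathbb R^d$ by $\langle y_T(W),x\rangle=\det[W_T,x_T]$. It is supported on $T$ and satisfies $y_T(W)^\top W=0$. Given an auxiliary $d\times r$ matrix $\Gamma$ and one vector $g_j$ of length $r+1$ per row, set

$$z_e=g_j\otimes y_T(\Gamma), \tag{2}$$

a vector of length $D=(r+1)d$. Treat the entries of $\Gamma$ and of the $g_j$ as indeterminates. A *core* is a set $B$ of fragments such that $(z_e)_{e\in B}$ is a basis of the span of all the $z_e$, over the field of rational functions.

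**Theorem 1.** *Let $B$ be a core of any pattern. Then $|B|\le(r+1)(d-r)$, and there is a non-zero polynomial $p_B(U,V)$ of degree at most $4^{(r+1)^2d}$ with the following property. If $p_B(U,V)\neq0$, then $V$ is in general position, and every $W$ in general position that satisfies (1) on $B$ fits all the observations of $X=UV^\top$.*

We call $(U,V)$ *generic* if $p_B(U,V)\ne0$ for all patterns and all cores. There are finitely many of these, so almost every pair is generic.

- **Size.** The row space has $r(d-r)$ degrees of freedom and each fragment gives one equation. The bound exceeds this count by a factor $1+1/r$.
- **The extra coordinate.** With $g_j$ of length $r$, the vectors (2) would describe the linearisation of (1) at the true factor. The last coordinate is what controls solutions far from it.
- **No identifiability assumption.** The theorem also covers patterns with several, or infinitely many, completions.

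### 4.2 Collecting a Core in One Aggregation

No client knows which of its fragments belong to a core. We therefore sample fragments at all scales, and arrange for the server to read those that are not redundant within their sample.

Give each fragment a distinct integer label $\lambda_e\in[nd^{r+1}]$ that encodes $(j,T)$. Set

$$L=\lceil\log_2(2nd)\rceil,\qquad K=\lceil\log_{3/2}(2D/\delta)\rceil,\qquad Q=\lceil 2D(r+1+2KL)/\delta\rceil .$$

> **Algorithm 1: One-shot federated completion**
>
> **Input:** a public matrix $\Gamma$, uniform in $[Q]^{d\times r}$.
>
> **Each client:**
> 1. Draw $g_j$ uniformly in $[Q]^{r+1}$ for each local row, and compute the vectors (2).
> 2. Independently for each $(k,\ell)\in[K]\times[L]$, keep each local fragment independently with probability $2^{-\ell}$. Draw $\phi_e$ uniformly in $[Q]^{2D}$ for each kept fragment, and form
> $$H_0=\sum_e z_e\phi_e^\top,\qquad H_1=\sum_e\lambda_ez_e\phi_e^\top,\qquad Y=\sum_e z_ex_e^\top .$$
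> 3. Submit the $KL$ triples to one secure aggregation.
>
> **Server:**
>
> 4. For each aggregated triple, find every $\lambda$ for which some $f\in\mathbb R^D$ satisfies
> $$f^\top(H_1-\lambda H_0)=0,\qquad f^\top H_0\ne0. \tag{3}$$
> Read $T$ from $\lambda$, choose one such $f$, and record the equation $\det[W_T,\,Y^\top f]=0$.
> 5. Broadcast any $W$ in general position that solves the recorded equations.

The matrices $H_0,H_1$ form the *header*, and the matrices $Y$ form the *payload*. The header is the one-shot sketch of Philippenko et al., applied to the fully known rows $(z_e,\lambda_ez_e)$.

For a given $(k,\ell)$, let the *sample* $J$ be the union of the sets of fragments kept by the clients. Call $e\in J$ *isolated* if $z_e\notin\operatorname{span}\{z_{e'}:e'\in J\setminus\{e\}\}$. The next two properties hold for any fixed vectors $z_e$.

**Property 1 (Decoding).** *Given $J$, with probability at least $1-2D/Q$, step 4 records exactly the equations (1) of the isolated fragments, up to non-zero factors.*

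*Proof.* Let $M$ have columns $(z_e,\lambda_ez_e)$ and let $\Phi$ have rows $\phi_e^\top$, for $e\in J$. Stacking $H_0$ on $H_1$ gives $M\Phi$. Some minor of $M\Phi$ of order $\operatorname{rank}M\le2D$ is a non-zero polynomial in $\Phi$. By Proposition S1, $M\Phi$ and $M$ have the same left kernel with the stated probability.

On this event, (3) says that $(\lambda_e-\lambda)\langle f,z_e\rangle=0$ for all $e\in J$, and that some $\langle f,z_e\rangle$ is non-zero. The labels are distinct, so such an $f$ exists exactly when $\lambda$ labels an isolated fragment $e$. In that case $Y^\top f=\langle f,z_e\rangle x_e$ with $\langle f,z_e\rangle\neq0$. ∎

**Property 2 (Spanning).** *With probability at least $1-\delta/2$, the vectors of the fragments isolated in at least one sample span $Z=\operatorname{span}\{z_e\}_e$.*

*Proof.* Let $J_p$ keep each fragment independently with probability $p$. For a subspace $F\subset Z$, put $c(F)=\dim Z-\dim F$ and

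$$\psi_F(p)=\sum_e\mathbb P\big[z_e\notin F+\operatorname{span}\{z_{e'}:e'\in J_p\setminus\{e\}\}\big].$$

This quantity is at most $nd$ and is non-increasing in both $p$ and $F$. Differentiating in the inclusion probability of each fragment shows that it is the derivative of $p\mapsto\mathbb E\dim(F+\operatorname{span}\{z_e:e\in J_p\})$. Hence

$$c(F)=\int_0^1\psi_F(p)\,dp\le\frac12+\sum_{\ell=1}^L2^{-\ell}\psi_F(2^{-\ell}).$$

Since $c(F)$ is an integer, the last sum is at least $c(F)/2$.

Consider the fragments of $J_p$ whose vectors lie outside the span of $F$ and the rest of $J_p$. They are isolated and linearly independent modulo $F$. Their expected number is $p\,\psi_F(p)$.

Fix $k$. Let $F_0$ be spanned by the vectors isolated in the samples $(k',\cdot)$ with $k'<k$. Obtain $F_\ell$ from $F_{\ell-1}$ by adding those isolated in sample $(k,\ell)$. That sample is independent of $F_{\ell-1}$, so

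$$\mathbb E[c(F_{\ell-1})-c(F_\ell)]\ge2^{-\ell}\,\mathbb E\,\psi_{F_{\ell-1}}(2^{-\ell})\ge2^{-\ell}\,\mathbb E\,\psi_{F_L}(2^{-\ell}).$$

Summing over $\ell$ gives $\mathbb Ec(F_0)-\mathbb Ec(F_L)\ge\frac12\mathbb Ec(F_L)$, that is, $\mathbb Ec(F_L)\le\frac23\mathbb Ec(F_0)$. The final codimension therefore has expectation at most $(2/3)^KD\le\delta/2$. Markov's inequality concludes. ∎

**Theorem 2.** *Fix any pattern, any split of the rows among clients, and any generic $(U,V)$. With probability at least $1-\delta$, Algorithm 1 returns a matrix $W$ that solves (Dist. MC). Each message consists of:*

- *a payload of $O\big(r^2d\log(nd)\log(d/\delta)\big)$ linear combinations of the client's observed values;*
- *a header of $\tilde O(r^3d^2)$ bits that does not depend on those values.*

The guarantee does not rely on infinite precision.

**Corollary 1.** *Fix a pattern, and let the entries of $U,V$ be independent and uniform in $[2^b]$, with $b=\lceil2(r+1)^2d+\log_2(1/\delta)\rceil$. Then Algorithm 1 succeeds with probability at least $1-2\delta$, and each message has $\tilde O(r^4d^2)$ bits.*

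- **Heterogeneity.** A client may hold a single row. No sampling model, incoherence or condition number enters the bounds.
- **Computation.** Steps 1–4 take polynomial time. The labels in step 4 are the points where the pencil $H_1-\lambda H_0$ loses rank, so they are among the roots of one minor. Step 5 is a centralised completion problem with $\tilde O(rd)$ rows, for which we claim no efficient algorithm.

### 4.3 Optimality of the Payload

A lower bound on a count of real numbers needs a regularity assumption, since one real can encode many. Call a message *piecewise analytic of length $m$* if, for each pattern and each value of the random coins, it is a map from the client's observed values to $\mathbb R^m$ that is real-analytic on an open set of full measure. Information that does not depend on the values is free. Linear sketches and rational computations with finitely many branches are of this kind.

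**Theorem 3.** *Let $2\le r<d$. There is a pattern for two clients on which almost every $UV^\top$ is uniquely completable, and for which the following holds. Suppose that a one-shot protocol returns the row space with positive probability when $U,V$ are standard Gaussian. If the first client's message is piecewise analytic of length $m$, then*

$$m\ge\big\lfloor (r+1)^2/4\big\rfloor(d-r).$$

For $d\ge2r$, the payload of Algorithm 1 is thus optimal up to its two logarithms. In particular, messages of length $O(dr)$, which suffice with full observations, no longer suffice.

### 4.4 Worst-case Matrices

It is natural to hope that more rounds, or an approximate answer, would remove the need for genericity. Neither does.

**Theorem 4.** *Let $r\ge2$ and $d\ge10r$. There are a public pattern for two clients and a family of rank-$r$ matrices $X=UV^\top$ such that:*

1. *all entries lie in $[-4,4]$, and the observed ones lie in $\{-1,0,1,3\}$;*
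2. *each $X$ is the only completion of rank at most $r$ of its observations;*
3. *any randomised protocol, with any number of rounds, that returns $W$ with $\|\Pi_W-\Pi_V\|_2\le1/8$ with probability at least $2/3$ on every member must exchange at least $c\,(d/5r)^r$ bits in the worst case.*

*Here $c>0$ is an absolute constant.*

**Theorem 5.** *Let $X$ have rank at most $r$, and let its observed entries be $b$-bit integers. For every pattern, (Dist. MC) can be solved deterministically from one message of $O\big(r^2(b+\log d)(3d/r)^r\big)$ bits per client. If the server sees only the sum, then $O\big(r^2(3d/r)^{r+1}\big)$ integers of $O(b+\log n)$ bits suffice.*

- **Exact exponent.** For fixed $r\geq2$, two clients and bounded integer observations, the complexity lies between $\Omega(d^r)$ and $O(d^r\log d)$.
- **Cost per row.** On the family of Theorem 4, the proof gives $\Omega(n)$ bits. Sending all the observed values takes $O(rn)$ bits.
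- **Relative error.** With full observations, Philippenko et al. bound the loss by a multiple of the optimal loss. With missing entries, such a guarantee forces an exact fit on this family, so it is subject to the same lower bound.

## 5 Conclusion

We have determined when one-shot federated factorisation survives missing entries.

**Take-away 1.** For generic low-rank data, one secure aggregation suffices for every pattern. The value-dependent part of the message grows from $dr$ to $r^2d$, up to logarithms.

**Take-away 2.** For worst-case data, the cost grows like $d^r$ whatever the number of rounds, even when the pattern is public and the completion is unique.

**Drawback.** Algorithm 1 is analysed for noiseless data only. Its header is quadratic in $d$, and its last step solves a polynomial system. It establishes a communication bound, and we have not tested it numerically.

Two questions remain open. Can the header be made nearly linear in $d$? And which quantitative form of genericity makes a one-shot protocol stable under noise?

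## References

- Abbasi, A. A.; Vaswani, N. 2024. Efficient federated low rank matrix completion. arXiv preprint.
- Abelson, H. 1980. Lower bounds on information transfer in distributed computations. *J. ACM*.
- Ahn, K. J.; Guha, S.; McGregor, A. 2012. Analyzing graph structure via linear measurements. *SODA*.
- Ashikhmin, A.; Kramer, G.; ten Brink, S. 2004. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inf. Theory*.
- Beecken, M.; Mittmann, J.; Saxena, N. 2013. Algebraic independence and blackbox identity testing. *Inf. Comput.*
- Bonawitz, K.; et al. 2017. Practical secure aggregation for privacy-preserving machine learning. *CCS*.
- Cao, S.; Liang, P.; Valiant, G. 2023. One-sided matrix completion from two observations per row. *ICML*.
- Connelly, R. 2005. Generic global rigidity. *Discrete Comput. Geom.*
- Garamvölgyi, D. 2023. Stress-linked pairs of vertices and the generic stress matroid. arXiv:2308.16851.
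- Garamvölgyi, D.; Jackson, B.; Jordán, T.; Villányi, S. 2025. Sufficient conditions for the bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298.
- Garamvölgyi, D.; Jordán, T. 2023. Minimally globally rigid graphs. *European J. Combin.*
- Hua, Y.; Sarkar, T. K. 1990. Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise. *IEEE Trans. ASSP*.
- Jansen, B. M. P.; Pieterse, A. 2019. Optimal sparsification for some binary CSPs using low-degree polynomials. *ACM Trans. Comput. Theory*.
- Jordán, T. 2017. Extremal problems and results in combinatorial rigidity. *Hungarian–Japanese Symposium on Discrete Mathematics and Its Applications*.
- Kane, D.; Livni, R.; Moran, S.; Yehudayoff, A. 2019. On communication complexity of classification problems. *COLT*.
- Király, F. J.; Theran, L.; Tomioka, R. 2015. The algebraic combinatorial approach for low-rank matrix completion. *JMLR*.
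- Mackey, L.; Talwalkar, A.; Jordan, M. I. 2015. Distributed matrix completion and robust factorization. *JMLR*.
- Philippenko, C.; Scaman, K.; Massoulié, L. 2025. In-depth analysis of low-rank matrix factorisation in a federated setting. *AAAI*; arXiv:2409.08771.
- Pimentel-Alarcón, D. L.; Boston, N.; Nowak, R. D. 2016. A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE J. Sel. Top. Signal Process.*; arXiv:1503.02596.
- Razborov, A. A. 1992. On the distributional complexity of disjointness. *Theor. Comput. Sci.*
- Schwartz, J. T. 1980. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM*.
- Singer, A.; Cucuringu, M. 2010. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.*
- Tsakiris, M. C. 2020. Low-rank matrix completion theory via Plücker coordinates. arXiv:2004.12430.
- Zhang, H. R.; Zhang, Z.; Nguyen, H. L.; Lan, G. 2026. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213.

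# Supplementary material

## A Classical Results

**Proposition S1 (Schwartz–Zippel; Schwartz 1980).** *If the variables of a non-zero polynomial of degree $k$ are independent and uniform in a set of size $Q$, it vanishes with probability at most $k/Q$.*

**Proposition S2 (Jacobi, Perron; see Beecken, Mittmann and Saxena 2013).** *Real polynomials are algebraically independent if and only if their gradients are linearly independent over the field of rational functions. If $k+1$ polynomials of degree at most $2$ have transcendence degree $k$, they satisfy a non-zero polynomial relation of degree at most $2^k$.*

**Proposition S3 (Razborov 1992).** *Two players hold subsets of $[4s-1]$ of size $s$, promised to share at most one element. Deciding whether the sets intersect, with public coins and error at most $1/3$, requires $\Omega(s)$ bits of communication.*

## B Proof of Subsection 4.1

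A *stress* of $(U,V)$ is a matrix $\omega\in\mathbb R^{n\times d}$ with $\omega V=0$ and $U^\top\omega=0$. For $E\subset[n]\times[d]$, the stresses supported on $E$ form the left kernel of the Jacobian of $(U,V)\mapsto(UV^\top)_E$. We first give Connelly's argument with a degree bound.

**Lemma S1.** *For every $E$, there is a non-zero polynomial $q_E$ of degree at most $|E|(1+2^{|E|+1})$ with the following property. If $q_E(U,V)\neq0$ and $U'W^\top$ agrees with $UV^\top$ on $E$, then every stress of $(U,V)$ supported on $E$ is a stress of $(U',W)$.*

*Proof.* View the entries of $X=UV^\top$ as quadratic polynomials. Let $E_0\subset E$ index a maximal algebraically independent subfamily, of size $k$. By Proposition S2, some $k\times k$ minor $q_0$ of the Jacobian is a non-zero polynomial, of degree $k$. Where $q_0\ne0$, the stresses supported on $E$ form a space of dimension at most $|E|-k$.

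For $\iota\in E\setminus E_0$, choose a non-zero relation $R_\iota(X_{E_0},X_\iota)\equiv0$ of least degree. Its degree is at most $2^k$. It involves its last variable, because the entries in $E_0$ are independent. By minimality, $q_\iota=(\partial_\iota R_\iota)(X_{E_0},X_\iota)$ is a non-zero polynomial in $(U,V)$, of degree at most $2^{k+1}$. Set $q_E=q_0\prod_\iota q_\iota$.

Now fix $(U,V)$ with $q_E(U,V)\neq0$. By the chain rule, the gradient of $R_\iota$ at the values $X_E$ is a stress of every pair of factors that produces these values. Restricted to $E\setminus E_0$, the $|E|-k$ gradients form a diagonal matrix with non-zero diagonal. They therefore span the stresses of $(U,V)$ supported on $E$, and each is a stress of $(U',W)$. ∎

**Proof of Theorem 1.** Each $y_T(\Gamma)$ lies in $\ker\Gamma^\top$, which has dimension $d-r$. Hence $|B|\le(r+1)(d-r)$. Let $E$ be the set of entries covered by the fragments of $B$. Then $|E|\le m:=(r+1)^2d$.

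*Step 1: the polynomial.* Rename the indeterminates as $\Gamma=V$ and $g_j=(u_j,\theta_j)$, where $u_j$ is row $j$ of $U$ and $\theta=(\theta_1,\dots,\theta_n)$. Let $\Delta(U,V,\theta)$ be a non-zero minor of order $|B|$ of the vectors $(z_e)_{e\in B}$. Its degree is at most $(r+1)|B|\le m$. Let $q_\Delta(U,V)$ be a non-zero coefficient of $\Delta$, seen as a polynomial in $\theta$. Define

$$p_B=q_E\;q_\Delta\prod_{P\subset[d],\,|P|=r}\det V_P .$$

Its degree is at most $m(1+2^{m+1})+m+r2^d\le4m2^m\le4^m$.

Fix $(U,V)$ with $p_B(U,V)\neq0$. Then $V$ is in general position, and $\Delta(U,V,\theta)\neq0$ on a non-empty open set of $\theta$.

Let $W$ be in general position and satisfy (1) on $B$. Choose $U'$ so that $X'=U'W^\top$ agrees with $X$ on every base, and on the observations of the rows with at most $r$ of them. By (1), $X'$ agrees with $X$ on $E$. It remains to prove agreement at the tip $(j,a)$ of each fragment $e=(j,T)\notin B$.

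*Step 2: a family of stresses.* Since $B$ is a core, Cramer's rule gives a polynomial identity $\Delta z_e=\sum_{e'\in B}c_{e'}z_{e'}$. On the open set above, define

$$\omega(\theta)=\mathbf 1_j\,y_T(V)^\top-\sum_{e'=(j',T')\in B}\frac{c_{e'}(U,V,\theta)}{\Delta(U,V,\theta)}\;\mathbf 1_{j'}\,y_{T'}(V)^\top .$$

The cofactor vectors annihilate $V$, and the identity says that $[U,\theta]^\top\omega=0$. Thus

$$\omega V=0,\qquad U^\top\omega=0,\qquad\theta^\top\omega=0. \tag{S1}$$

*Step 3: differentiation in the extra coordinate.* Put $\omega^{(i)}=\partial\omega/\partial\theta_i$ for $i\in[n]$. The first term of $\omega$ does not depend on $\theta$, so $\omega^{(i)}$ is supported on $E$. By the first two identities in (S1), it is a stress of $(U,V)$. Lemma S1 then gives $\omega^{(i)}W=0$.

Differentiating the third identity gives $\mathbf 1_i^\top\omega=-\theta^\top\omega^{(i)}$. Every row of $\omega$ therefore annihilates $W$, that is, $\omega W=0$.

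*Step 4: conclusion.* From $\omega V=\omega W=0$ we get $\langle\omega,X-X'\rangle=0$ for the entrywise inner product. On the support of $\omega$, the matrix $X-X'$ vanishes except possibly at $(j,a)$. This entry belongs to no fragment of $B$, so $\omega_{ja}=\pm\det V_{P_j}\ne0$. Hence $X'_{ja}=X_{ja}$. ∎

## C Proofs of Subsection 4.2

**Proof of Theorem 2.** Let $\rho\le D$ be the size of a core. Some minor of order $\rho$ of the vectors (2) is a non-zero polynomial of degree at most $(r+1)D$. By Proposition S1, the vectors drawn in step 1 have rank $\rho$, except with probability $(r+1)D/Q$. When they do, every basis among them indexes a core, since independence at one point implies independence over the rational functions.

Combine this event with Property 1 for the $KL$ samples and with Property 2. The total failure probability is at most

$$\frac{(r+1)D+2DKL}{Q}+\frac\delta2\le\delta .$$

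Otherwise, all recorded equations are of the form (1), and they include those of a core $B$. The matrix $V$ is in general position and solves them, so step 5 has a solution. By Theorem 1, every solution in general position fits all the observations.

The payload has $KLD(r+1)$ entries. The header has $4KLD^2$ entries. Each coordinate of $z_e$ is at most $r!\,Q^{r+1}$ in absolute value. Even after aggregation, a header entry is therefore an integer of absolute value at most $nd\cdot nd^{r+1}\cdot r!\,Q^{r+2}$. It takes $O(r\log(dQ)+\log n)=\tilde O(r)$ bits. ∎

**Proof of Corollary 1.** The core $B$ above can be chosen as a function of the pattern and the coins, so it is independent of $(U,V)$. The proof uses only $p_B(U,V)\ne0$. By Proposition S1, this fails with probability at most $4^{(r+1)^2d}2^{-b}\le\delta$. Each of the $\tilde O(r^2d)$ payload entries is an integer of $2b+\tilde O(r)=\tilde O(r^2d)$ bits. ∎

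## D Proof of Subsection 4.3

**Proof of Theorem 3.** For each column $a>r$, take $r$ rows observed on $[r]\cup\{a\}$. Give $k=\lceil r/2\rceil$ of them to the first client, with values $[A_a,\alpha_a]\in\mathbb R^{k\times(r+1)}$. Give the others to the second client, with values $[C_a,\beta_a]$. Write $\xi$ and $\eta$ for all the values of the first and second client.

Suppose that each $r\times r$ matrix obtained by stacking $A_a$ on $C_a$ is invertible. Then there is exactly one completion of rank at most $r$. With the normalisation $V_{[r]}=I$, row $v_a$ of its global factor is the solution of

$$A_av_a=\alpha_a,\qquad C_av_a=\beta_a. \tag{S2}$$

So the row space is encoded by a rational function $v(\xi,\eta)$.

The polynomial map $(U,V)\mapsto(\xi,\eta)$ has an image with non-empty interior, so it is a submersion almost everywhere. Hence $(\xi,\eta)$ has a density when $U,V$ are Gaussian. We may therefore fix the coins so that the protocol is correct on a set $G$ of pairs $(\xi,\eta)$ of positive Lebesgue measure. If $\mu(\xi)\in\mathbb R^m$ is the first message, then on $G$ the value of $v$ is determined by $(\mu(\xi),\eta)$.

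Outside a null set, $\mu$ is analytic and has locally constant rank. By the constant rank theorem and a countable covering, there is an analytic chart $\xi=\xi(s,t)$ and a product of balls in $(s,t,\eta)$ on which:

- $\mu$ depends only on $s$, with $\dim s\le m$;
- the systems (S2) are invertible;
- $G$ has positive measure.

By Fubini's theorem, for a set of $(s,\eta)$ of positive measure, the analytic map $t\mapsto v$ is constant on a set of positive measure, and hence constant. So $\partial_tv$ vanishes on a set of positive measure, and hence on the whole product.

Fix $\xi$ in this product, and let $([\dot A_a,\dot\alpha_a])_a$ be a tangent vector in a $t$-direction. Differentiating (S2) gives $\dot A_av_a=\dot\alpha_a$ for every $\eta$ in the ball. As $\beta_a$ varies, $v_a$ fills an open subset of an affine space of dimension $r-k$. The vectors $(v_a,-1)$ then span a space of dimension $r-k+1$. Each of the $k$ rows of $[\dot A_a,\dot\alpha_a]$ lies in its orthogonal complement, which has dimension $k$.

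It follows that $\dim t\le k^2(d-r)$. Since $\dim s+\dim t=k(r+1)(d-r)$,

$$m\ge k(r+1-k)(d-r)=\big\lfloor(r+1)^2/4\big\rfloor(d-r).\qquad∎$$

## E Proofs of Subsection 4.4

**Proof of Theorem 4.** Let $q$ be the largest multiple of $4$ with $r(2q+2)\le d$. Then $q\ge4$ and $d<2r(q+5)\le5rq$. We prove a lower bound of $\Omega(q^r)$ bits.

*Step 1: columns and pivot rows.* The first $r$ columns are *anchors*. For each $h\in[r]$, group $h$ consists of *selector* columns $(h,1),\dots,(h,q)$ and *chain* columns $[h,0],\dots,[h,q]$. Any remaining columns are padding. The index $h+1$ is read cyclically in $[r]$.

There are $r$ *pivot rows*. Pivot row $i$ is observed as follows:

- it equals $\mathbf 1_i$ on the anchors and $0$ on the padding;
- on each group $h$ with $i\ne h+1$, all its entries are $1$ if $i=h$, and $0$ otherwise;
- on the group $h$ with $i=h+1$, only $[h,0]$ and $[h,q]$ are observed, with values $1$ and $3$.

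In any completion of rank at most $r$, the pivot rows form a basis of the row space. Write them as $V^\top$. The rows of $V$ indexed by $(h,a)$ and $[h,a]$ are, respectively,

$$\mathbf 1_h+t_{h,a}\mathbf 1_{h+1}\qquad\text{and}\qquad\mathbf 1_h+s_{h,a}\mathbf 1_{h+1}.$$

Here $s_{h,0}=1$, $s_{h,q}=3$, and the other parameters are unknown. Every further row of the completion has the form $(Vu)^\top$, where $u$ lists its values on the anchors.

*Step 2: chain rows.* For each $h\in[r]$ and $a\in[q]$, add a row with values $1,0,-1$ at $[h,a-1]$, $(h,a)$, $[h,a]$, and value $0$ on the anchors other than $h$ and $h+1$. Subtracting consecutive equations shows that this row can be completed if and only if

$$s_{h,a-1}-t_{h,a}=t_{h,a}-s_{h,a}\neq0. \tag{S3}$$

Its coefficients are then unique: $u_{h+1}=1/(s_{h,a-1}-t_{h,a})$ and $u_h=-t_{h,a}u_{h+1}$.

If all the selectors $t_{h,a}$ of a group vanished, (S3) would give $s_{h,q}=(-1)^q=1$, which is false. So each group has a non-zero selector. If only $t_{h,\tau_h}$ is allowed to be non-zero, (S3) has exactly one solution:

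$$t_{h,\tau_h}=(-1)^{\tau_h},\qquad s_{h,a}=\begin{cases}(-1)^a,&a<\tau_h,\\ 3(-1)^a,&a\ge\tau_h.\end{cases} \tag{S4}$$

For $\tau\in[q]^r$, let $V^\tau$ be the factor given by (S4). The pivot and chain rows are the same in every instance, and the first client holds them.

*Step 3: test rows.* Client $i\in\{1,2\}$ has a private set $\mathcal A_i\subset[q]^r$ and one *test row* for each $\tau\in[q]^r$. This row has value $0$ at $(h,\tau_h)$ for $h<r$. It has value $\gamma$ at both $(r,\tau_r)$ and anchor $r$, where $\gamma=0$ if $\tau\in\mathcal A_i$ and $\gamma=1$ otherwise. The pattern does not depend on the sets, and $n=r+rq+2q^r$.

The equations of a test row are

$$u_r=\gamma,\qquad u_h=-t_{h,\tau_h}u_{h+1}\quad(h<r),\qquad u_r+t_{r,\tau_r}u_1=\gamma .$$

They determine $u$, and they are consistent if and only if $\gamma\prod_ht_{h,\tau_h}=0$.

Our family consists of the instances with $\mathcal A_1\cap\mathcal A_2=\{\tau^*\}$ for some $\tau^*$. In any completion, the Cartesian product of the supports of the $r$ selector vectors is non-empty by Step 2. The test rows force it to lie in $\{\tau^*\}$. Hence $V=V^{\tau^*}$.

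Conversely, $V^{\tau^*}$ fits every row, with unique coefficients of absolute value at most $1$. Each entry of $X$ is then at most $1+3$ in absolute value. This proves claims 1 and 2.

*Step 4: separation.* Call $\tau$ *left* if $\tau_1\le q/4$ and *right* if $\tau_1>3q/4$. Take $\tau$ left and $\tau'$ right, and put $v=V^\tau\mathbf 1_2$. Then

$$\|v\|^2\le1+(2q+1)+1+9(q+1)\le14q.$$

Let $u\in\mathbb R^r$. On the $q/2$ columns $[1,a]$ with $q/4<a\le3q/4$, the vector $v-V^{\tau'}u$ equals $(3-u_2)(-1)^a-u_1$, and the signs $(-1)^a$ sum to zero. On the $q-1$ columns $(2,a)$ with $a\neq\tau'_2$, it equals $1-u_2$. Thus

$$\|v-V^{\tau'}u\|^2\ge\frac q2\big((3-u_2)^2+(1-u_2)^2\big)\ge q .$$

It follows that $\|\Pi_{V^\tau}-\Pi_{V^{\tau'}}\|_2\ge1/\sqrt{14}>1/4$. When $\tau^*$ is left or right, an output within $1/8$ of the truth therefore reveals its side.

*Step 5: reduction.* Each side has $q^r/4$ elements. Let $s$ be the largest integer with $4s-1\le q^r/4$, and embed a copy of $[4s-1]$ in each side.

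Given an instance of Proposition S3, the players use public coins to draw a uniform side $\sigma$, a uniform permutation of $[4s-1]$, and a uniform pair of disjoint $s$-sets. They place their permuted inputs on side $\sigma$ and the public pair on the other side. This defines $\mathcal A_1$ and $\mathcal A_2$. They run the completion protocol, with one player simulating the server, and stop it if it exceeds its communication bound. From its output they read a side, choosing left if the output indicates none.

If the inputs intersect, the instance belongs to our family, and the side read is $\sigma$ with probability at least $2/3$. If they are disjoint, $(\mathcal A_1,\mathcal A_2)$ is independent of $\sigma$, so this probability is $1/2$. A constant number of independent repetitions distinguishes the two cases. By Proposition S3, the protocol uses $\Omega(s)=\Omega(q^r)$ bits. ∎

**Proof of Theorem 5.** A *sub-row* is a restriction $(x_j)_T$ with $T\subset\Omega_j$. Suppose that some $W$, not necessarily in general position, fails to fit row $j$. Let $T$ index a basis of the rows of $[W_{\Omega_j},(x_j)_{\Omega_j}]$. Then

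$$|T|=\operatorname{rank}W_{\Omega_j}+1\le r+1,\qquad\operatorname{rank}[W_T,(x_j)_T]=|T|>\operatorname{rank}W_T .$$

So $W$ fails to fit this sub-row. Moreover, either $|T|\le r$, or $|T|=r+1$ and $\det[W_T,(x_j)_T]\ne0$.

Each client sends two lists.

1. For each $T$ with $|T|\le r$, it sends a basis chosen among its sub-rows on $T$.
2. For a sub-row with $r+1$ entries, Laplace expansion writes $\det[W_T,(x_j)_T]$ as a linear form in the $\binom dr$ maximal minors of $W$. The client sends sub-rows whose forms are a basis of the span of all its forms.

The server returns any $W$ that fits everything received; the true factor is one such matrix. The first list excludes a failure with $|T|\le r$, and the second excludes one with $|T|=r+1$. So $W$ fits all the observations. A client sends at most $(r+1)\sum_{k\le r}\binom dk\le(r+1)(3d/r)^r$ sub-rows, each of $O(r(b+\log d))$ bits.

If the server sees only sums, the clients aggregate, for each $T$ with $|T|\le r+1$, the Gram matrix

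$$\sum_{j:\,T\subset\Omega_j}(x_j)_T(x_j)_T^\top .$$

Its range is the span of all the sub-rows on $T$. By the first paragraph, $W$ fits the observations if and only if each such range lies in the column space of $W_T$. There are at most $(3d/r)^{r+1}$ sets $T$, and each Gram matrix has at most $(r+1)^2$ entries of $O(b+\log n)$ bits. ∎
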